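\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\e}{\varepsilon}
\newcommand{\ox}{\bar{x}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sgn}{sgn}
\begin{document}
\begin{center}
{\bf EXPONENTIAL VARIATION OF VELOCITIES IN SWEEPING PROCESSES\\ WITH CONSTANT CONTROLS AND NEARLY ORTHOGONAL CONSTRAINTS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\sc Abstract.} We study the total variation of the velocity in a perturbed sweeping process over a polyhedron with $s$ constraints, assuming that the Gram matrix of their unit normals is within $\e\le1/2$ of the identity in the spectral norm. For perturbations of unit BV norm, the worst case lies between $\frac1{16}\sqrt s\,e^{c\e^2s}$ and $3\sqrt s\,e^{\e^2s}$, where $c>0$ is an absolute constant. The upper estimate follows by known techniques. The main result is the lower one. It holds already for a constant control, along the unique optimal trajectory of a problem satisfying the assumptions of Colombo, Mordukhovich and Nguyen. The proof constructs a self-similar motion in which each new contact drives a smaller copy of the system through a Hadamard coupling. The same construction limits the accuracy of discrete approximations of trajectories. Order $1/2$ in $W^{1,2}$ holds on uniform meshes with a dimension-free constant. For every fixed $\e>0$, any higher order requires a constant exponential in $s$, even in $W^{1,1}$ and on meshes adapted to the solution.\par}

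\section{Introduction and Problem Formulation}

Colombo, Mordukhovich and Nguyen \cite{cmn} study the problem $(P)$ of minimizing a terminal cost $\varphi(x(T))$ over the solutions of
\begin{equation}\label{P}
\dot x(t)\in-N\big(x(t);C\big)+g\big(x(t),u(t)\big),\quad u(t)\in U\quad\text{a.e. on }[0,T],\qquad x(0)=x_0\in C.
\end{equation}
Here $U$ is compact and $N(\cdot;C)$ is the normal cone to the convex polyhedron
\begin{equation}\label{C}
C:=\big\{x\in\R^n\;\big|\;\la x^j_*,x\ra\le c_j,\ j=1,\ldots,s\big\},\qquad\|x^j_*\|=1.
\end{equation}
Their analysis rests on the linear independence constraint qualification (LICQ) and on the bounded variation (BV) of the reference control. From these they derive the right continuity of the velocity \cite[Lemma~3.2]{cmn}, and then the $W^{1,2}$ convergence, without a rate, of piecewise affine interpolants \cite[Theorem~3.1]{cmn}. This leads to necessary optimality conditions \cite[Theorem~7.1]{cmn} whose contact multipliers $\eta^j$ belong to $L^2$.

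We ask how far this regularity and approximation theory can be made quantitative. The natural quantity is the total variation of the velocity, which bounds the interpolation error to first order in $W^{1,1}$. Its finiteness appears as a hypothesis in later work on moving sets \cite[Theorem~4.1]{ccmn}.

For a fixed polyhedron, finiteness follows from the Lipschitz theory of the stop operator, or Skorokhod map. Lipschitz continuity in the uniform norm is treated in \cite{di,k}, and in $W^{1,1}$ it is due to Desch and Turi \cite{dt}; see \cite{bc} for a recent account. Krej\v c\'\i\ and Vladimirov \cite{kv} give explicit upper bounds for the constants. The bound of Zheng and Lamperski \cite{zl} in the uniform norm is exponential in the rank of the constraints.

These estimates concern arbitrary pairs of inputs on arbitrary polyhedra, and one may expect much more from a single trajectory driven by a constant control. Its speed is nonincreasing, and the squares of its velocity jumps add up to at most the squared norm of the perturbation. On an orthant, a constant unit perturbation produces variation at most $\sqrt s$. The order $\sqrt s$ persists when the Gram matrix $G:=(\la x^j_*,x^k_*\ra)_{j,k}$ is uniformly diagonally dominant, a condition of the type used in \cite{pfs}; see Remark~\ref{dd}. Morin, Prabhu and Zhang \cite{mpz} showed, in the language of the gravitational method of linear programming, that a trajectory with constant perturbation can have exponentially many segments. Many segments do not force large variation, however, as Example~\ref{many} shows. We know of no earlier superpolynomial lower bound for the variation of such a velocity.

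Our main result is that LICQ, even with a condition number arbitrarily close to one, does not prevent exponential growth. Let ${\cal V}(s,\e)$ be the supremum of the variation of the velocity when $\|G-I\|\le\e$ and the perturbation has BV norm at most one. Let ${\cal V}_0(s,\e)$ be the same supremum for constant perturbations. Theorem~\ref{main} states that
$$
\tfrac1{16}\sqrt s\,e^{c\e^2s}\le{\cal V}_0(s,\e)\le{\cal V}(s,\e)\le3\sqrt s\,e^{\e^2s}\qquad\text{for all }s\ge1,\ 0<\e\le\tfrac12,
$$
with an absolute constant $c>0$. Thus the factor $\sqrt s$ and the order $\e^2s$ of the exponent are both exact. We do not determine the best constant in the exponent.

The construction also identifies the best order that can be added to \cite[Theorem~3.1]{cmn} without an exponential constant. Interpolation on $M$ equal steps has a $W^{1,2}$ error of order $M^{-1/2}$, uniformly in the dimension. Conversely, for fixed $\e,\delta>0$ and large $s$, Theorem~\ref{approx} gives a trajectory whose $W^{1,1}$ distance from every arc with $M$ affine pieces is at least a constant times $M^{-1/2-\delta}$. This holds for all $M$ up to a bound exponential in $s$.

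Section~2 fixes the setting and Section~3 contains the upper estimates, whose methods are known. The new material starts in Section~4 with the construction of the cones. Section~5 computes the trajectory, and Sections~6 and 7 derive the two lower bounds. Section~8 transfers them to optimal solutions of $(P)$ and gives two further examples.

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_\infty$ is the maximum norm of a vector, and $\one:=(1,\ldots,1)$.

\section{Standing Assumptions and Basic Notions}

Along a feasible pair for $(P)$ put $f(t):=g(x(t),u(t))$. Then the trajectory solves
\begin{equation}\label{S}
\dot x(t)\in-N\big(x(t);C\big)+f(t)\quad\text{a.e. on }[0,T],\qquad x(0)=x_0\in C.
\end{equation}
We use the following assumptions.\\[1ex]
{\bf(A1)} The Gram matrix of all the $s$ unit vectors in \eqref{C} satisfies $\|G-I\|\le\e<1$.\\
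{\bf(A2)} The function $f$ is right continuous, and $\|f\|_{BV}:=\|f(0)\|+\var f<\infty$.\\[1ex]
Assumption (A1) yields LICQ at every point of $C$. Assumption (A2) holds if $g$ is locally Lipschitzian and the control is right continuous and BV, as in \cite[Theorem~3.1]{cmn}. For a function defined almost everywhere, $\var$ means the least variation on $[0,T]$ of its representatives.

By \cite[Chapter~III]{b}, problem \eqref{S} has a unique solution in $W^{1,2}$. Solutions $x,\tilde x$ with perturbations $f,\tilde f$ satisfy
\begin{equation}\label{contr}
\|x(b)-\tilde x(b)\|\le\|x(a)-\tilde x(a)\|+\int_a^b\|f-\tilde f\|\,dt,\qquad a\le b.
\end{equation}
Call $t\in(0,T)$ {\em regular} if $\dot x(t)$ exists and satisfies \eqref{S}. At such times
\begin{equation}\label{eta}
\dot x(t)=f(t)-\sum_{j=1}^s\eta^j(t)x^j_*,\qquad\eta^j(t)\ge0,\qquad\eta^j(t)\big(c_j-\la x^j_*,x(t)\ra\big)=0.
\end{equation}
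Under (A1) the functions $\eta^j$ are uniquely determined, and they are the contact multipliers of \cite[Theorem~7.1]{cmn}. If the $j$th constraint is active at a regular time, then $\la x^j_*,x(\cdot)\ra$ has a maximum there. Hence $\dot x(t)$ is the projection of $f(t)$ onto the orthogonal complement of the active normals, and
\begin{equation}\label{energy}
\|\dot x(t)\|^2=\la f(t),\dot x(t)\ra,\qquad\|\dot x(t)\|\le\|f(t)\|.
\end{equation}

\begin{definition}
The {\sc worst-case variation} ${\cal V}(s,\e)$ is the supremum of $\var\dot x$ over all problems \eqref{S} with $s$ constraints that satisfy {\rm(A1)}, {\rm(A2)} and $\|f\|_{BV}\le1$. The supremum over those with constant $f$ is denoted by ${\cal V}_0(s,\e)$.
\end{definition}

\section{Upper Estimates for Velocities and Multipliers}

The first estimate is obtained by comparing a trajectory with its time shifts. The argument is that of the Lipschitz theory cited above: the invariant set comes from \cite{di,kv}, and the Lyapunov function is of the type used in \cite{k,kv}. We give the proof because we need the precise dependence on $s$ and $\e$.

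\begin{theorem}\label{upper}
Assume {\rm(A1)} and {\rm(A2)}, and put $L:=\sqrt{2s}/\det G$. Then $L\le\sqrt{2s}\,(1-\e^2)^{-s/2}$ and
$$
\sum_{j=1}^s\var\eta^j\le L\|f\|_{BV},\qquad\var\dot x\le(1+L)\|f\|_{BV}.
$$
\end{theorem}

The geometric part of the proof is the following lemma.

\begin{lemma}\label{semi}
Under {\rm(A1)} there is a seminorm $\Phi\le L\|\cdot\|$ on $\R^n$ such that
\begin{equation}\label{Phi}
\Phi\Big(q+\sum_j\mu_jx^j_*\Big)\ge\Phi(q)+\sum_j|\mu_j|\quad\text{whenever }\mu_j\la x^j_*,q\ra\ge0\text{ for all }j.
\end{equation}
\end{lemma}
\begin{proof}
For $S\subset\{1,\ldots,s\}$ let $G_S$ be the corresponding principal submatrix of $G$, with $\det G_\emptyset:=1$. Let $Q_S$ be the orthogonal projection onto $\{x^j_*\mid j\in S\}^\perp$. For $j\notin S$ we have
\begin{equation}\label{gamma}
\gamma:=\|Q_Sx^j_*\|^2=\det G_{S\cup\{j\}}/\det G_S\in(0,1].
\end{equation}
Define
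$$
a_S:=\frac{2|S|}{(\det G_S)^2},\qquad\Psi(y):=\max_S\big(a_S+\|Q_Sy\|^2\big),\qquad Y:=\{y\mid\Psi(y)\le L^2\}.
$$
The set $Y$ is closed and symmetric. It contains $0$ by \eqref{gamma}, and the choice $S=\emptyset$ shows that it lies in the ball of radius $L$. We claim that
\begin{equation}\label{inv}
\big[y\in Y,\quad y'\in y+\R x^j_*,\quad|\la x^j_*,y'\ra|\le1\big]\Longrightarrow y'\in Y.
\end{equation}
Let $S$ attain the maximum in $\Psi(y')$. Comparison with the empty set gives $\|y'-Q_Sy'\|^2\le a_S$. If $j\notin S$, then
$$
\|Q_Sy'\|^2-\|Q_{S\cup\{j\}}y'\|^2=\frac{\la Q_Sx^j_*,y'\ra^2}\gamma\le\frac{\big(1+\sqrt{(1-\gamma)a_S}\big)^2}\gamma\le\frac{2+2(1-\gamma)a_S}\gamma.
$$
The last expression is at most $a_{S\cup\{j\}}-a_S$, since
$$
\frac{(2-\gamma)a_S+2}\gamma\le\frac{a_S+2}{\gamma^2}\le a_{S\cup\{j\}}.
$$
So $S\cup\{j\}$ also attains the maximum, and we may assume that $j\in S$. Then $Q_Sy'=Q_Sy$, whence $\Psi(y')\le\Psi(y)$. This proves \eqref{inv}.

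Put $\Phi(q):=\max_{y\in Y}\la y,q\ra$. By linear independence we can perturb $q$ arbitrarily little so that $\mu_j\la x^j_*,q\ra>0$ whenever $\mu_j\ne0$. By continuity it suffices to treat this case. Let $y$ attain $\Phi(q)$, and let $\mu_j\ne0$. If $t:=1-\sgn\mu_j\,\la x^j_*,y\ra$ were positive, the point $y+t\sgn\mu_j\,x^j_*$ would lie in $Y$ by \eqref{inv} and give a larger value. Hence $\mu_j\la x^j_*,y\ra\ge|\mu_j|$ for all $j$, and testing with $y$ yields \eqref{Phi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
The eigenvalues of $G$ lie in $[1-\e,1+\e]$ and have mean one. Bounding the logarithm from below by its chord on this interval gives $\det G\ge(1-\e^2)^{s/2}$, which is the estimate of $L$.

Fix $h\in(0,T)$ and put $q(t):=x(t+h)-x(t)$ and $\mu_j(t):=\eta^j(t+h)-\eta^j(t)$. By \eqref{eta}, for a.e.\ $t$ we have $\mu_j(t)\la x^j_*,q(t)\ra\ge0$ and
$$
q(t-\delta)=q(t)+\delta\sum_j\mu_j(t)x^j_*-\delta\big(f(t+h)-f(t)\big)+o(\delta)\quad\text{as }\delta\downarrow0.
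$$
Lemma~\ref{semi} shows that the Lipschitz function $\Phi(q(\cdot))$ satisfies
$$
\frac d{dt}\Phi\big(q(t)\big)+\sum_j|\mu_j(t)|\le L\|f(t+h)-f(t)\|\quad\text{a.e.}
$$
Integrating and using \eqref{energy}, we get
$$
\sum_j\int_0^{T-h}|\eta^j(t+h)-\eta^j(t)|\,dt\le L\int_0^h\|f\|\,dt+Lh\var f.
$$
Division by $h\downarrow0$ proves the estimate of the multipliers. That of the velocity follows from \eqref{eta}.
\end{proof}

\begin{remark}\label{dd}
Suppose that $\sum_{k\ne j}|G_{jk}|\le\beta<1$ for all $j$. Then the set $\{\sum_jy_jx^j_*\mid|y_j|\le(1-\beta)^{-1}\}$ satisfies \eqref{inv}. Using it in place of $Y$ gives the variation estimates of Theorem~\ref{upper} with $L=\sqrt{2s}/(1-\beta)$. Thus a small row-sum norm of $G-I$ rules out exponential growth. We shall see that a small spectral norm does not.
\end{remark}

Quadratic quantities obey estimates that are independent of the dimension. Regularity of order $1/2$ for velocities of evolution inequalities goes back to Savar\'e \cite{sav}; here is a direct proof of the version we need.

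\begin{proposition}\label{quad}
Let $C$ be any polyhedron \eqref{C}, and assume {\rm(A2)}.

{\bf(i)} The piecewise affine interpolant $x_M$ of $x$ on $M$ equal steps satisfies
$$
\|\dot x_M-\dot x\|_{L^2}\le2\|f\|_{BV}\sqrt{T/M}.
$$

{\bf(ii)} If $f$ is constant, then $\dot x$ is a step function with at most $2^s$ pieces, and its jumps $J_1,J_2,\ldots$ satisfy $\sum_k\|J_k\|^2\le\|f\|^2$. In particular, $\var\dot x\le2^{s/2}\|f\|$.
\end{proposition}
\begin{proof}
Put $F:=\|f\|_{BV}$ and $\psi(t):=\|\dot x(t)\|+\var(f;[t,T])$ for regular $t$. Then $0\le\psi\le F$ by \eqref{energy}, and \eqref{contr} applied to time shifts shows that $\psi$ is nonincreasing. For regular $a$ and any $b>a$ we have $\la f(a)-\dot x(a),x(b)-x(a)\ra\le0$. Together with \eqref{energy} this gives
\begin{equation}\label{key}
\int_a^b\|\dot x(t)-\dot x(a)\|^2dt\le\int_a^b\Big(\|\dot x(a)\|^2-\|\dot x(t)\|^2+2\la f(t)-f(a),\dot x(t)\ra\Big)dt.
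\end{equation}
The integrand on the right is at most $2F\big(\psi(a)-\psi(t)+\var(f;[a,t])\big)$. Take for $b$ the right endpoint of a mesh interval, and let $a$ decrease to its left endpoint along a sequence on which $\dot x(a)$ converges. On this interval $\dot x_M$ is the best constant approximation of $\dot x$ in $L^2$. Summing over the intervals, we obtain $\|\dot x_M-\dot x\|_{L^2}^2\le2F(F+\var f)T/M$, which proves (i).

If $f$ is constant, then $\dot x(t)$ is determined by the active set. Hence the nonincreasing function $\|\dot x\|$ takes at most $2^s$ values. By \eqref{key}, the velocity is constant on each interval of constant speed. At a jump from $v^-$ to $v^+$, the vector $f-v^-$ is normal to $C$ and $v^+$ is tangent. Thus $\la v^-,v^+\ra\ge\la f,v^+\ra=\|v^+\|^2$, and so $\|v^+-v^-\|^2\le\|v^-\|^2-\|v^+\|^2$. Summation and the Cauchy--Schwarz inequality give (ii).
\end{proof}

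\section{Construction of Nearly Orthogonal Cones}

We first describe the mechanism. The system consists of levels $i=0,\ldots,D$, each containing $3m$ particles that fall with speed $\rho^i$ when free. The particles of one level land one after another, and we group them in triples. The first landing of a triple pushes a wedge under every particle of the next level and lifts them all. The second landing pulls the wedges back, and the third one stops them. The lifted particles then land in turn, so the next level runs through its whole motion once per triple.

Different triples move the wedges along orthogonal sign patterns. For this reason the coupling between two levels has spectral norm of order $\rho\sqrt m$, while the variation is multiplied by $m\rho$ from one level to the next.

The difficulty is that normal reactions are reciprocal. A particle that has landed stays in contact and resists all later motions of the wedges. We therefore prescribe the motion first and solve for the coupling that produces it.

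Let $m\ge2$ be a power of two and let $\rho>0$. Assume that
\begin{equation}\label{small}
900\Lambda\theta^2\le1,\qquad\text{where}\quad\nu:=3m,\quad\theta:=\rho\sqrt\nu,\quad\Lambda:=3+\log_2m.
\end{equation}
In particular, $\rho\le\theta\le1/60$. Fix mutually orthogonal vectors $\sigma_1,\ldots,\sigma_m\in\{-1,1\}^\nu$, for instance the columns of the Sylvester--Hadamard matrix of order $m$ with each entry repeated three times. Given $\alpha\in[1,2]^\nu$, put $A:={\rm diag}(\alpha)$ and define, for $j=1,\ldots,m$,
\begin{equation}\label{vr}
\begin{aligned}
v_{3j-2}&:=\rho A\sigma_j,&\qquad v_{3j-1}&:=-\rho A\sigma_j,&\qquad v_{3j}&:=0,\\
r_{3j-2}&:=\rho(2A+I)\sigma_j,&r_{3j-1}&:=-\rho A\sigma_j,&r_{3j}&:=0.
\end{aligned}
\end{equation}
Up to scaling, $\alpha_k$ will be the height reached by the $k$th particle. The vector $v_k$ will be the velocity of the wedges after the $k$th landing, and $r_k$ the force needed to sustain it.

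\begin{proposition}\label{design}
Under \eqref{small} there are numbers $1=\alpha_1<\cdots<\alpha_\nu<2$ and a $\nu\times\nu$ matrix $B$ with columns $b_1,\ldots,b_\nu$ such that, for all $k=1,\ldots,\nu$,
\begin{equation}\label{E1}
\sum_{l\le k}\big(1-\la b_l,v_k\ra\big)b_l=r_k,
\end{equation}
\begin{equation}\label{E2}
\alpha_k=1+\frac1\nu\sum_{l<k}\big(1-\la b_k,v_l\ra\big).
\end{equation}
Moreover,
\begin{equation}\label{E3}
\|B\|\le12\theta,\qquad\max_{k,l}|\la b_l,v_k\ra|\le\tfrac12,\qquad B\one=0,\qquad\|B\alpha\|_\infty\le\rho.
\end{equation}
\end{proposition}
\begin{proof}
Let $V$ and $R$ be the matrices with columns $v_k$ and $r_k$. The matrix with columns $\rho\sigma_j$ has norm $\theta$, and $\|A\|\le2$. Hence \eqref{vr} gives
$$
\|V\|\le2\sqrt2\,\theta\le3\theta,\qquad\|R\|\le(2\sqrt5+1)\theta\le\tfrac{11}2\theta.
$$
Let ${\cal T}(X)$ be the upper triangular part of a $\nu\times\nu$ matrix $X$, including the diagonal. We use the classical estimate $\|{\cal T}(X)\|\le\Lambda\|X\|$; cf.\ \cite{kp}. To see it, pad $X$ with zeros to order $4m=2^{\Lambda-1}$ and bisect the index set repeatedly. This splits ${\cal T}(X)$ into its diagonal and $\Lambda-1$ further matrices. Each of these $\Lambda$ terms consists of blocks of $X$ with disjoint rows and disjoint columns, so its norm is at most $\|X\|$.

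Let $E$ be the upper triangular matrix of ones. Its inverse is the identity minus a shift, so $\|E^{-1}\|\le2$. Equations \eqref{E1} are equivalent to
\begin{equation}\label{fix}
B=\big(R+B\,{\cal T}(B^{\top}V)\big)E^{-1}.
\end{equation}
The right-hand sides of \eqref{fix} and \eqref{E2} define a continuous map $(B,\alpha)\mapsto(B',\alpha')$ on the convex compact set $\{\|B\|\le12\theta\}\times[1,2]^\nu$. On this set $|\la b_l,v_k\ra|\le36\theta^2\le1/2$, and
$$
\|B'\|\le11\theta+864\Lambda\theta^3\le12\theta.
$$
The sum $\sum_{l<k}v_l$ equals $v_{k-1}$ if $k$ has the form $3j-1$, and it vanishes otherwise. Thus $\alpha'_k$ differs from $1+(k-1)/\nu$ by at most $1/(2\nu)$ in the first case and equals it in the second. It follows that $1=\alpha'_1<\cdots<\alpha'_\nu<2$. The set is therefore mapped into itself, and Brouwer's theorem provides a fixed point.

It remains to prove the last two assertions in \eqref{E3}. Equation \eqref{E1} with $k=\nu$ reads $B\one=0$. Next, add the equations \eqref{E1} over all $k$. Since $\sum_kv_k=0$, the coefficient of $b_l$ in the sum is
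$$
\sum_{k\ge l}\big(1-\la b_l,v_k\ra\big)=\nu-\sum_{k<l}\big(1-\la b_l,v_k\ra\big)=\nu(2-\alpha_l)
$$
by \eqref{E2}. Consequently,
$$
B\alpha=-\frac1\nu\sum_{k=1}^\nu r_k=-\frac\rho\nu\sum_{j=1}^m(A+I)\sigma_j.
$$
Every entry of this vector has modulus at most $3m\rho/\nu=\rho$.
\end{proof}

Fix such $B$ and $\alpha$, and an integer $D\ge1$. Write the points of $\R^{2\nu(D+1)}$ as $x=(w^i,z^i)_{i=0}^D$, where $w^i\in\R^\nu$ lists the heights of the particles of level $i$ and $z^i\in\R^\nu$ the positions of their wedges. With $z^{D+1}:=0$, define
\begin{equation}\label{cone}
C:=\big\{x\;\big|\;y^i_k\ge|z^i_k|\text{ for all }i,k\big\},\qquad\text{where}\quad y^i_k:=w^i_k+\la b_k,z^{i+1}\ra.
\end{equation}
This cone is given by the $2\nu(D+1)$ linear inequalities $y^i_k\pm z^i_k\ge0$.

\begin{proposition}\label{gram}
The unit normals of the cone \eqref{cone} satisfy $\|G-I\|\le48\theta$.
\end{proposition}
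\begin{proof}
The gradients of the functions $(w^i_k\pm z^i_k)/\sqrt2$ are the columns of an orthogonal matrix. Replacing $w^i_k$ by $y^i_k$ adds a matrix of norm at most $\|B\|\le\kappa:=12\theta<1$. The resulting matrix has singular values in $[1-\kappa,1+\kappa]$, and its columns have norms in $[1,1+\kappa]$. After normalizing the columns, we find that the eigenvalues of $G$ lie between $(1-\kappa)^2/(1+\kappa)^2\ge1-4\kappa$ and $(1+\kappa)^2\le1+4\kappa$.
\end{proof}

\section{A Self-Similar Trajectory with Constant Perturbation}

We now solve the sweeping process over \eqref{cone} exactly. All the lower bounds of the paper follow from the next theorem by choosing $m$ and $\rho$.

\begin{theorem}\label{traj}
Let $m\ge2$ be a power of two, and let $\rho>0$ satisfy \eqref{small}. Let $s\ge12m$ and $D:=\lfloor s/(6m)\rfloor-1$. Then there are a cone $C\subset\R^s$ with $s$ constraints and $\|G-I\|\le48\theta$, a constant unit vector $f$, and a point $x_0\in C$ with $\|x_0\|\le1$, for which the solution $\ox$ of \eqref{S} on $[0,1]$ is piecewise affine and has the following properties.

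{\bf(a)} The velocity has at least $\nu m^D$ jumps in $(0,1)$, each of norm at least $\rho^D/(2\sqrt\nu)$.

{\bf(b)} For each $i=1,\ldots,D$ there are $m^i$ disjoint open intervals $\Delta\subset(0,1)$ such that
$$
\int_\Delta\|\dot\ox(t)-v\|\,dt\ge(\rho/\nu)^i\quad\text{for every }v\in\R^s.
$$
\end{theorem}
\begin{proof}
We may assume that $s=2\nu(D+1)$, since the remaining coordinates can be placed at the vertex of an orthant with zero perturbation. Take the cone \eqref{cone}. Let $\hat f$ be the vector with $w^i$-components $-\rho^i\one$ and zero $z^i$-components, so that $\sqrt\nu\le\|\hat f\|\le2\sqrt\nu$. We construct the solution for $\hat f$ and normalize it at the end.\\[1ex]
{\bf Step~1:} {\em The inclusion in coordinates.} Let $\lambda^i_k$ and $\mu^i_k$ be the sum and the difference of the multipliers of $y^i_k+z^i_k\ge0$ and $y^i_k-z^i_k\ge0$. With $\lambda^{-1}:=0$, the equation in \eqref{eta} becomes
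\begin{equation}\label{dyn}
\dot w^i=-\rho^i\one+\lambda^i,\qquad\dot z^i=\mu^i+B\lambda^{i-1}.
\end{equation}
Thus a Lipschitz arc solves \eqref{S} if and only if the functions $\lambda^i,\mu^i$ defined by \eqref{dyn} satisfy, almost everywhere,
\begin{equation}\label{comp}
y^i_k\ge|z^i_k|,\qquad\lambda^i_k\ge|\mu^i_k|,\qquad\lambda^i_ky^i_k+\mu^i_kz^i_k=0.
\end{equation}
{\bf Step~2:} {\em Definition of the arc.} We define labeled time intervals, called {\em cycles}, by recursion. The only cycle of level $0$ is $[-2,1]$, with label $1$. For $i<D$, the last third of each cycle of level $i$ is divided into $m$ equal intervals. These are cycles of level $i+1$, labeled $1,\ldots,m$ from left to right. There are $m^i$ cycles of level $i$, each of length $3\nu^{-i}$.

On a cycle of level $i$ with label $j$ and left endpoint $t_0$, use the local time $\tau:=\nu^i(t-t_0)\in[0,3]$. With $\ell_i:=(\rho/\nu)^i$, set
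\begin{equation}\label{arc}
z^i:=\ell_i\max\{1-|\tau-1|,0\}\,A\sigma_j,\qquad
w^i_k:=\begin{cases}\ell_i\alpha_k\tau,&0\le\tau\le1,\\
\max\big\{\ell_i(\alpha_k+1-\tau),\,-\la b_k,z^{i+1}\ra\big\},&1\le\tau\le3.\end{cases}
\end{equation}
Outside the cycles of level $i$ set $w^i=z^i=0$. The function $z^{i+1}$ vanishes outside the open last thirds of the cycles of level $i$. Since $1\le\alpha_k\le2$, the arc $x=(w^i,z^i)_i$ is continuous and piecewise affine. We consider it on $[0,1]$. At $t=0$ its only nonzero component is $w^0=\alpha-\one$, so $\|x(0)\|\le\sqrt\nu$.\\[1ex]
{\bf Step~3:} {\em Landing times and transmitted forces.} Let $i<D$. Divide the last third of a cycle of level $i$ into $\nu$ equal {\em slots}. The slots $3j-2$, $3j-1$ and $3j$ are the three thirds of the subcycle with label $j$. Hence $\dot z^{i+1}=\rho^iv_l$ on the $l$th slot.

For $\tau\ge1$, the gap $y^i_k$ is the positive part of
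$$
\ell_i(\alpha_k+1-\tau)+\la b_k,z^{i+1}\ra.
$$
This function is strictly decreasing, because $|\la b_k,v_l\ra|\le1/2$. At the beginning of the $k$th slot it equals
$$
\ell_i\Big(\alpha_k-1-\frac{k-1}\nu+\frac1\nu\sum_{l<k}\la b_k,v_l\ra\Big),
$$
which is zero by \eqref{E2}. Therefore, inside the $k$th slot,
\begin{equation}\label{slot}
y^i_l=0,\quad\lambda^i_l=\rho^i\big(1-\la b_l,v_k\ra\big)>0\quad\text{for }l\le k;\qquad y^i_l>0,\quad\lambda^i_l=0\quad\text{for }l>k.
\end{equation}
At other times $\lambda^i$ is read off from \eqref{dyn} and \eqref{arc}. Using \eqref{E1} and \eqref{E3}, we obtain
$$
\begin{array}{l|l|l}
\text{position in the cycles of level }i&\lambda^i&B\lambda^i\\ \hline
\text{outside}&\rho^i\one&0\\
\text{first third}&\rho^i(\one+\alpha)&\rho^iB\alpha\\
\text{second third}&0&0\\
k\text{th slot of the last third}&\text{as in \eqref{slot}}&\rho^ir_k
\end{array}
$$
The first three values of $\lambda^i$ are valid for $i=D$ as well. On the last third of a cycle of level $D$ we have $y^D_k>0$ and $\lambda^D_k=0$ for $\tau<1+\alpha_k$, while $y^D_k=0$ and $\lambda^D_k=\rho^D$ for $\tau>1+\alpha_k$.\\[1ex]
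{\bf Step~4:} {\em Verification of \eqref{comp}.} Fix $i\ge1$. There are four cases.

{\bf(1)} Outside the cycles of level $i$ we have $y^i=z^i=0$ and $\lambda^i=\rho^i\one$. Level $i-1$ is then in one of the first three rows of the table. Hence $\|\mu^i\|_\infty=\|B\lambda^{i-1}\|_\infty\le\rho^i$ by \eqref{E3}.

{\bf(2)} On the first third of a cycle with label $j$ we have $y^i_k=w^i_k=|z^i_k|$ and
$$
\mu^i=\rho^iA\sigma_j-\rho^{i-1}r_{3j-2}=-\rho^i(A+I)\sigma_j.
$$
Thus $\mu^i_k=-\lambda^i_k\sgn z^i_k$ with $\lambda^i_k>0$.

{\bf(3)} On the second third we have $\lambda^i=0$ and $\mu^i=-\rho^iA\sigma_j-\rho^{i-1}r_{3j-1}=0$. Moreover,
$$
y^i_k-|z^i_k|=\ell_i(\alpha_k-1)(\tau-1)\ge0.
$$

{\bf(4)} On the last third we have $z^i=0$ and $\mu^i=-\rho^{i-1}r_{3j}=0$. Step~3 gives $y^i_k\ge0$, $\lambda^i_k\ge0$ and $\lambda^i_ky^i_k=0$.

So \eqref{comp} holds in each case. For $i=0$ only case (4) occurs on $[0,1]$, and there $\mu^0=\dot z^0=0$. Hence $x$ solves \eqref{S} with the perturbation $\hat f$. Since $C$ is a cone, $\ox:=x/\|\hat f\|$ solves it with $f:=\hat f/\|\hat f\|$, and $\|\ox(0)\|\le1$.\\[1ex]
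{\bf Step~5:} {\em Proof of {\rm(a)} and {\rm(b)}.} In each cycle of level $D$, the component $\dot w^D_k$ jumps by $\rho^D$ at $\tau=1+\alpha_k\in[2,3)$. These $\nu$ times are distinct. Division by $\|\hat f\|\le2\sqrt\nu$ gives (a).

For (b), let $\Delta$ be the part $0<\tau<2$ of a cycle of level $i$. Its two halves have length $\nu^{-i}$, and $\dot z^i$ takes the values $\pm\rho^iA\sigma_j$ on them. These values are at distance at least $2\rho^i\sqrt\nu\ge\rho^i\|\hat f\|$ from each other. The triangle inequality completes the proof.
\end{proof}

\section{The Order of the Worst-Case Variation}

To obtain the largest variation for given $s$ and $\e$, we take levels just large enough to amplify the variation by a fixed factor. This requires of the order of $\e^{-2}$ constraints per level.

\begin{theorem}\label{main}
There is an absolute constant $c>0$, for instance $c=10^{-7}$, such that
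$$
\tfrac1{16}\sqrt s\,e^{c\e^2s}\le{\cal V}_0(s,\e)\le{\cal V}(s,\e)\le3\sqrt s\,e^{\e^2s}
$$
for all integers $s\ge1$ and all $\e\in(0,1/2]$. The lower estimate is satisfied by a trajectory on $[0,1]$ in a cone of $\R^s$ with a constant unit perturbation. The same estimates hold with $\sum_j\var\eta^j$ in place of $\var\dot x$.
\end{theorem}
\begin{proof}
The upper estimates follow from Theorem~\ref{upper}, since $(1-\e^2)^{-1/2}\le e^{\e^2}$ for $\e\le1/2$. For constant $f$ we have $\sum_j\var\eta^j\ge\var\dot x$ by \eqref{eta}, so it remains to bound $\var\dot x$ from below.

Let $m$ be the power of two with $2^{18}\e^{-2}\le m<2^{19}\e^{-2}$, and put $\rho:=4/m$. Then $\theta^2=48/m$, and $48\theta\le\e$ because $48^3<2^{18}$. Condition \eqref{small} becomes $43200(3+\log_2m)\le m$, which holds since $m\ge2^{20}$.

Suppose first that $s\ge12m$. Then $s<2\nu(D+2)$ and $\sqrt{2(D+2)}\le2^{D+1}$. Theorem~\ref{traj}(a) gives
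$$
\var\dot\ox\ge\frac{\sqrt\nu}2(m\rho)^D\ge\frac{\sqrt s\;4^D}{2\sqrt{2(D+2)}}\ge\frac{\sqrt s}{16}\,2^{D+2}\ge\frac{\sqrt s}{16}\,2^{s/(6m)}.
$$
If $s<12m$, take $C=\R^s_+$, $f=-\one/\sqrt s$ and $x_0=(1,2,\ldots,s)/((s+1)\sqrt s)$. The coordinates reach zero at distinct times in $(0,1)$. The variation equals $\sqrt s$, which exceeds the same lower bound. In both cases $2^{s/(6m)}\ge e^{c\e^2s}$, because $\ln2/(6\cdot2^{19})>10^{-7}$.
\end{proof}

Thus, as $s\to\infty$, the orthant bound $O(\sqrt s)$ holds if and only if $\e=O(s^{-1/2})$. A bound polynomial in $s$ holds if and only if $\e=O(\sqrt{\log s/s})$. For fixed $\e$, comparison with Proposition~\ref{quad}(ii) shows that nearly orthogonal cones are as bad for constant perturbations as arbitrary polyhedra, up to the constant in the exponent.

\section{Lower Bounds for Discrete Approximations}

With larger levels, the ratio $\rho$ can be taken almost as large as $m^{-1/2}$. This shows that the exponents $1/2$ and $2$ in Proposition~\ref{quad} cannot be improved without an exponential constant.

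\begin{theorem}\label{approx}
Fix $\e,\delta\in(0,1/2]$. There are $c_1>0$ and $s_0$, depending only on $\e$ and $\delta$, with the following property. For every $s\ge s_0$ there are a cone in $\R^s$ with $s$ constraints satisfying {\rm(A1)} and a solution $\ox$ of \eqref{S} on $[0,1]$, with a constant unit perturbation and $\|x_0\|\le1$, such that:

{\bf(i)} If $1\le M\le e^{c_1s}$, then every continuous arc $\xi$ with at most $M$ affine pieces, on an arbitrary mesh, satisfies
$$
\int_0^1\|\dot\xi(t)-\dot\ox(t)\|\,dt\ge c_1M^{-1/2-\delta}.
$$

{\bf(ii)} The jumps of $\dot\ox$ satisfy $\sum_k\|J_k\|^p\ge e^{c_1s}$ whenever $1\le p\le2/(1+2\delta)$.
\end{theorem}
\begin{proof}
Put $\rho:=3m^{-1/2-\delta}$, so that $\theta=3\sqrt3\,m^{-\delta}$. Fix a power of two $m$ so large that \eqref{small} holds and $48\theta\le\e$. Take the trajectory of Theorem~\ref{traj}, for which $D>s/(6m)-2$.

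Let $2M\le m^D$, and choose the least $i$ with $m^i\ge2M$. Then $1\le i\le D$ and $m^i<2mM$. At least half of the $m^i$ intervals in Theorem~\ref{traj}(b) contain no node of $\xi$, and $\dot\xi$ is constant on each of them. Hence
$$
\int_0^1\|\dot\xi-\dot\ox\|\,dt\ge\frac{m^i}2\Big(\frac\rho{3m}\Big)^i=\frac12(m^i)^{-1/2-\delta}\ge\frac12(2mM)^{-1/2-\delta}.
$$
For $p$ as in (ii) we have $p<2$ and $m\rho^p\ge3$. Theorem~\ref{traj}(a) then gives
$$
\sum_k\|J_k\|^p\ge\frac\nu{(2\sqrt\nu)^p}(m\rho^p)^D\ge\frac{3^D}4.
$$
Both assertions follow for $c_1$ small and $s_0$ large.
\end{proof}

On $[0,1]$ the uniform interpolants used in \cite[Theorem~3.1]{cmn} satisfy $\|\dot x_M-\dot x\|_{L^1}\le M^{-1}\var\dot x$. By Theorem~\ref{upper} they converge to first order in $W^{1,1}$ on each fixed polyhedron satisfying (A1). Theorem~\ref{approx}(i) shows that this order may appear only after exponentially many steps.

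More precisely, fix $\e>0$ and $\beta>1/2$. Suppose that every trajectory with a constant unit perturbation and $s$ constraints satisfying (A1) can be approximated, for each $M$, by an arc with $M$ affine pieces and $W^{1,1}$ error at most $K(s)M^{-\beta}$. Taking $\delta<\beta-1/2$ and $M=\lfloor e^{c_1s}\rfloor$, we see that $K(s)$ grows at least exponentially. The approximating arcs are arbitrary, so the conclusion covers Euler schemes with perturbed polyhedra and modified controls, as well as adaptive meshes.

\section{Examples}

In the first two examples, $\ox$ is any of the trajectories provided by Theorems~\ref{main} and \ref{approx}, with data $C$, $f$, $x_0$ and $T=1$. We begin by making it optimal.

\begin{example}
Consider $(P)$ with the state $(x,y)\in\R^s\times\R$, the polyhedron $C\times\R$, the initial point $(x_0,0)$ and the cost $y(1)$. Let $g(x,y,u):=u$, and let $U$ be the closed unit ball centered at $(f,1)$. The last coordinate of $u\in U$ is nonnegative and vanishes only at $(f,0)$. Hence the constant control $\bar u\equiv(f,0)$ is the unique optimal one, and the optimal trajectory is $(\ox,0)$.

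Here $U$ is convex, $g$ and the cost are linear, $\nabla_ug=I$, and LICQ holds everywhere. All the assumptions of \cite[Theorems~3.1 and 7.1]{cmn} are satisfied. The lower bounds of Sections~6 and 7 therefore apply to optimal trajectories and to the multipliers $\eta^j$ in their necessary optimality conditions.
\end{example}

The variation of the optimal control, which is assumed finite in \cite{cmn}, can be exponentially large as well.

\begin{example}
Take the state $(x,\xi,y)\in\R^s\times\R^s\times\R$, the polyhedron $C\times\R^{s+1}$, the initial point $(x_0,x_0,0)$ and the cost $y(1)$. The control is $u=(u_1,u_2,u_3)$, with $u_1,u_2$ in the unit ball of $\R^s$ and $u_3\in[0,1]$. Put
$$
g(x,\xi,y,u):=\Big(f+u_1,\ u_2,\ u_3+\sqrt{1+\|u_1\|^2+\|x-\xi\|^2}-1\Big).
$$
This map is analytic, its first and second derivatives are bounded independently of $s$, and $\nabla_ug$ is invertible. The cost is nonnegative, also for the convexified dynamics. It vanishes exactly when $u_1=0$, $u_3=0$ and $\xi=x$ almost everywhere. Since $\|\dot\ox\|\le1$, the unique optimal control is the step function $(0,\dot\ox,0)$. For the trajectory of Theorem~\ref{main}, its variation is at least $\frac1{16}\sqrt s\,e^{c\e^2s}$.
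\end{example}

The next example separates large variation from a large number of segments.

\begin{example}\label{many}
Let $s\ge24$ and $0<\e\le s^{-1/2}$. Apply Theorem~\ref{traj} with $m=2$ and with $\rho$ so small that \eqref{small} holds and $48\theta\le\e$. The velocity has at least $2^{\lfloor s/12\rfloor}$ jumps, while its variation is at most $3e\sqrt s$ by Theorem~\ref{main}. Thus exponentially many segments occur in cones arbitrarily close to an orthant, whereas exponential variation requires $\e^2s$ to be large.
\end{example}

Finally, bounded variation can fail altogether for countably many constraints.

\begin{example}
Fix $\e\in(0,1/2]$. For each $k\ge1$, Theorem~\ref{approx}(ii) provides a trajectory $\ox_k$, with data $C_k$ and $f_k$, whose jumps satisfy $\sum\|J\|^{2-1/k}\ge8^k$. In the Hilbert direct sum of the state spaces, the arc $x:=(2^{-k}\ox_k)_k$ solves \eqref{S} over the product of the cones $C_k$ with the constant perturbation $(2^{-k}f_k)_k$. The Gram operator of the normals is block diagonal and lies within $\e$ of the identity, so the normals form a Riesz basis.

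All the jumps of $\dot\ox_k$ have norm at most one by Proposition~\ref{quad}(ii). Hence, for $1\le p\le2-1/k$, the $p$th powers of the jumps of the $k$th component of $\dot x$ add up to at least $4^{-k}8^k=2^k$. Every representative of $\dot x$ therefore has infinite $p$-variation for all $p\in[1,2)$.
\end{example}

\end{document}
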